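\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz}
\usepackage[square,comma,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\pb}{p(\text{benefit})}
\newcommand{\ph}{p(\text{harm})}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[]{How Far the Proxy Bounds on the Probabilities of Benefit and Harm Extend Beyond Binary Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pe\~na (2023) bounds the probabilities of benefit and harm under testable monotonicity conditions, provided that the unmeasured confounder and its nondifferential proxy are binary. We study his four basic bounds when both variables have $k\geq 3$ levels. First, we compute their worst-case violation. If every level of the proxy has predictive value at least $1-\epsilon$ and the probability of the relevant exposure level varies by at most a factor $\Gamma$, then it is exactly $\min\{\epsilon^2(\Gamma-1),(\sqrt\Gamma-1)/(\sqrt\Gamma+1)\}$, whatever $k$ is. This gives corrected bounds with an optimal constant. Second, we classify the proxies that never need a correction. Among irreducible misclassification matrices in which each level is best predicted by its own label, they form two explicit $k$-parameter families. For every other such matrix, however accurate, the worst-case violation over all exposure and outcome mechanisms is at least the probability of the rarest level of the confounder.
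\end{abstract}

\maketitle

\begin{figure}[t]
\centering
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (X) {$X$};
\node at (2.4,0) (Y) {$Y$};
\node at (1.2,1.2) (U) {$U$};
\node at (3,1.2) (V) {$V$};
\path[->] (X) edge (Y) (U) edge (X) (U) edge (Y) (U) edge (V);
\end{tikzpicture}
\caption{The confounder $U$ is seen only through its proxy $V$.}\label{fig:dag}
\end{figure}

\section{Introduction}

We work with the causal graph in Figure \ref{fig:dag}. The exposure $X$ has levels $x,x'$, which we call arms, and the outcome $Y$ has levels $y,y'$. The unmeasured confounder $U$ and its measured proxy $V$ both have levels $1,\ldots,k$, all of positive probability. By a model we mean a distribution in which $X$, $V$ and the pair of counterfactual outcomes $(Y_x,Y_{x'})$ are mutually independent given $U$, with $Y=Y_X$ and $0<p(x|u)<1$ for all $u$. We abbreviate the event $Y_x=y$ as $y_x$, and so on. Our target is
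\[
\pb=p(y_x,y'_{x'}),
\]
e.g. the share of patients who owe their survival to being treated, or would if they were. Exchanging the arms turns every statement below into one about $\ph=p(y_{x'},y'_x)$.

Tian and Pearl \cite{TianPearl} prove that
\begin{equation}\label{eq:TP}
\begin{split}
\pb&\geq\max\{0,\ p(y_x)-p(y),\ p(y)-p(y_{x'}),\ p(y_x)-p(y_{x'})\},\\
\pb&\leq\min\{p(y_x),\ p(y'_{x'}),\ p(x,y)+p(x',y'),\\
&\hspace{2.6cm} p(y_x)-p(y_{x'})+p(x,y')+p(x',y)\}.
\end{split}
\end{equation}
Only the terms $0$ and $p(x,y)+p(x',y')$ are observable. Pe\~na \cite{Pena2023} uses the proxy to bring the others into play. For an arm $z\in\{x,x'\}$, let $S_z=\sum_v p(y|z,v)p(v)$. We say that $z$ is \emph{concordant} if
\[
[p(y|z,v)-p(y|z,w)]\,[p(z|v)-p(z|w)]\geq 0
\]
for all levels $v$ and $w$ of $V$, and \emph{discordant} if all these products are nonpositive. In other words, for some ordering of the levels, $p(y|z,v)$ and $p(z|v)$ are monotone in the same direction or in opposite directions. Both conditions can be read off the observed distribution. When $k=2$, concordance implies $p(y_z)\leq S_z$ and discordance implies $p(y_z)\geq S_z$ \cite{OV2012,Pena2020}. This gives the four \emph{proxy bounds} of \cite[Section 3.2]{Pena2023}:
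\begin{align}
\pb&\leq S_x &&\text{if $x$ is concordant,}\label{eq:B1}\\
\pb&\geq S_x-p(y) &&\text{if $x$ is discordant,}\label{eq:B2}\\
\pb&\leq 1-S_{x'} &&\text{if $x'$ is discordant,}\label{eq:B3}\\
\pb&\geq p(y)-S_{x'} &&\text{if $x'$ is concordant.}\label{eq:B4}
\end{align}

The attraction of these bounds is that their conditions are testable. However, confounders such as smoking status or disease stage have more than two levels, and \cite{Pena2023} leaves the extension beyond binary variables as an open direction. When $k\geq3$, an arm may be neither concordant nor discordant, in which case the analyst sees that no bound applies. We ask what she may conclude when the condition does hold.

Section \ref{sec:SA} computes the exact worst-case violation of the proxy bounds in terms of two sensitivity parameters. It is quadratic in the misclassification rate up to a threshold and constant thereafter, and it is the same for all $k\geq3$. Section \ref{sec:class} finds, under two regularity assumptions, all the proxies for which the bounds hold as they stand. Section \ref{sec:discussion} discusses earlier work and limitations. The two longer proofs are in the appendices.

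\section{Sensitivity Analysis of the Proxy Bounds}\label{sec:SA}

The \emph{violation} of a bound in a model is the signed amount by which $\pb$ exceeds it, if it is an upper bound, or falls short of it, if it is a lower bound. Our sensitivity parameters are numbers $\epsilon\in[0,1]$ and $\Gamma\geq1$ such that
\begin{equation}\label{eq:eps}
p(U=v\,|\,V=v)\geq 1-\epsilon\quad\text{for all } v
\end{equation}
and
\begin{equation}\label{eq:Gamma}
\max_u p(z|u)\leq\Gamma\min_u p(z|u),
\end{equation}
where $z$ is the arm in the condition of the bound under study. Let
\[
\Delta(\epsilon,\Gamma)=\min\left\{\epsilon^2(\Gamma-1),\ \frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}\right\}.
\]
The two terms coincide at $\epsilon=\epsilon_0$, where $\epsilon_0=1/(1+\sqrt\Gamma)$.

\begin{theorem}\label{th:exact}
Consider the models that satisfy Equations \ref{eq:eps} and \ref{eq:Gamma}.
\begin{enumerate}
\item[(i)] If $z$ is concordant, then $p(y_z)\leq S_z+\Delta(\epsilon,\Gamma)$. If $z$ is discordant, then $p(y_z)\geq S_z-\Delta(\epsilon,\Gamma)$.
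\item[(ii)] For every $k\geq3$ and each of the four proxy bounds, the supremum of the violation over those models that also meet the condition of the bound is exactly $\Delta(\epsilon,\Gamma)$.
\end{enumerate}
\end{theorem}

So the bounds hold for any number of levels once they are relaxed by $\Delta(\epsilon,\Gamma)$, and no smaller function of $\epsilon$ and $\Gamma$ will do. For instance, Equation \ref{eq:B1} becomes
\[
\pb\leq S_x+\Delta(\epsilon,\Gamma)\quad\text{if $x$ is concordant.}
\]
By Equation \ref{eq:TP}, the bounds of \cite[Section 3.1]{Pena2023} that involve $S_x-S_{x'}$ also hold once they are relaxed by the sum of the corrections for the two arms. We do not claim that this sum is optimal. If the analyst knows that $m_z\leq p(y|z,u)\leq M_z$ for all $u$, as in \cite[Section 2]{Pena2023}, then an affine rescaling of $p(y|z,u)$ shows that the correction can be multiplied by $M_z-m_z$.

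When $\epsilon\geq\epsilon_0$, the correction is $(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$. This number also bounds the error of the crude estimate $p(y|z)$ with no condition at all (see Appendix \ref{app:A}). Thus $\epsilon_0$ is precisely the error rate at which the proxy and the test stop reducing the worst-case error.

\subsection{The Worst Case}\label{sec:worst}

Let $T$ be the stochastic matrix with entries $T_{vu}=p(U=u|V=v)$. Products and quotients of vectors are taken entrywise. We write $\one$ for the vector of ones, and $\one_A$ and $\one_v$ for the indicators of a set and of a level. For vectors $e>0$ and $a\in[0,1]^k$, let
\[
\eta=Te,\qquad \alpha=\frac{T(ea)}{\eta},\qquad d(e,a)=\sum_v p(v)\,[(Ta)_v-\alpha_v].
\]
We call $(e,a)$ \emph{admissible} if $(\alpha_v-\alpha_w)(\eta_v-\eta_w)\geq0$ for all $v,w$. Multiplying $e$ by a positive constant affects neither admissibility nor $d(e,a)$.

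If $e_u=p(z|u)$ and $a_u=p(y|z,u)$, then $\eta_v=p(z|v)$, $\alpha_v=p(y|z,v)$ and $d(e,a)=p(y_z)-S_z$. This pair is admissible if $z$ is concordant. If $z$ is discordant, then $a_u=p(y'|z,u)$ gives an admissible pair with $d(e,a)=S_z-p(y_z)$. In either case, Equation \ref{eq:TP} shows that the violation of the corresponding proxy bound is at most $d(e,a)$. The next lemma is a converse.

\begin{lemma}\label{lem:transfer}
Fix $p(u,v)$, an admissible pair $(e,a)$ and one of the proxy bounds. There are models with this $p(u,v)$ and with $p(z|u)$ proportional to $e_u$ that meet the condition of the bound, and whose violations tend to $d(e,a)$.
\end{lemma}

\begin{proof}
Let $p(x|u)=ce_u$ with $c>0$ small, and let $Y_{x'}=y'$ always. Then $\pb=p(y_x)$. The choice $p(y|x,u)=a_u$ violates Equation \ref{eq:B1} by $d(e,a)$. The choice $p(y|x,u)=1-a_u$ violates Equation \ref{eq:B2} by $d(e,a)-p(y)$, and $p(y)\leq p(x)\to0$ as $c\to0$. Exchanging $x$ with $x'$ and $y$ with $y'$ at the same time preserves $\pb$, and turns Equations \ref{eq:B1} and \ref{eq:B2} into Equations \ref{eq:B3} and \ref{eq:B4}.
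\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
Appendix \ref{app:A} shows that $d(e,a)\leq\Delta(\epsilon,\Gamma)$ for every admissible pair with $\max e\leq\Gamma\min e$. This proves (i) and the upper estimate in (ii).

For the lower estimate, we may assume that $\epsilon\leq\epsilon_0$, since increasing $\epsilon$ further only adds models. Let $g=\Gamma-1$ and
\begin{equation}\label{eq:worst}
T=\begin{pmatrix}1-\epsilon&\epsilon&0\\0&1-\epsilon&\epsilon\\0&0&1\end{pmatrix},\quad
e=\begin{pmatrix}1\\ \Gamma\\ \Gamma\end{pmatrix},\quad
a=\begin{pmatrix}\epsilon(1+\epsilon g)/(1-\epsilon)\\0\\1\end{pmatrix}.
\end{equation}
The requirement $a_1\leq1$ reads $\Gamma\epsilon^2\leq(1-\epsilon)^2$, which holds because $\epsilon\leq\epsilon_0$. We get
\[
\eta=(1+\epsilon g,\Gamma,\Gamma),\qquad\alpha=(\epsilon,\epsilon,1),\qquad Ta=(\epsilon+\epsilon^2g,\epsilon,1).
\]
Both $\eta$ and $\alpha$ are nondecreasing, so the pair is admissible, and $d(e,a)=p(V=1)\,\epsilon^2g$. If $k>3$, add levels $u$ with $T_{uu}=1$, $e_u=\Gamma$ and $a_u=1$. Now let $p(V=1)\to1$ and apply Lemma \ref{lem:transfer}.
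\end{proof}

It matters that Equation \ref{eq:eps} restricts the predictive values of the proxy. If we only assume that its sensitivities $p(V=u|U=u)$ are at least $1-\epsilon$, then the violation can be linear in $\epsilon$. For example, give weight $1-\epsilon$ to each of $(U,V)=(1,1),(3,3)$ and weight $\epsilon$ to each of $(1,2),(2,2),(3,2)$, and normalize. For $e=(2,1,3)$ and $a=(0,1,1/2)$, we get $\eta=(2,2,3)$, $\alpha=(0,5/12,1/2)$ and $d(e,a)=\epsilon/(8+4\epsilon)$.

\subsection{Example}

Let $U$ be the stage of a disease that is fatal unless treated, and let $V$ be the diagnosed stage. One in five patients diagnosed with stage 1 or 2 is actually one stage further, so $T$ is as in Equation \ref{eq:worst} with $\epsilon=0.2$. The treatment is seldom given at stage 1, and it only works at stage 2:
\begin{gather*}
p(v)=(0.9,0.05,0.05),\qquad p(x|u)=(0.01,0.16,0.16),\\
p(y|x,u)=(0,1,0),\qquad p(y|x',u)=(0,0,0).
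\end{gather*}
The analyst observes $p(x|v)=(0.04,0.16,0.16)$ and $p(y|x,v)=(0.8,0.8,0)$, so she finds that $x$ is discordant. She also observes $S_x=0.76$ and $p(y)=0.0352$. If she used Equation \ref{eq:B2}, she would report that $\pb\geq0.72$. The true value is $p(U=2)=0.22$. Here $\Gamma=16$, so the correction is $0.6$ and the corrected bound is $\pb\geq0.12$.

The correction is much smaller in milder situations. If $\epsilon=0.1$ and $\Gamma=3$, then it is $0.02$. This is due to the testable condition. Without it, we could set $a_1=1$ in Equation \ref{eq:worst}, and $d(e,a)$ would approach $\epsilon(1-\epsilon)g/(1+\epsilon g)=0.15$.

\section{Proxies That Need No Correction}\label{sec:class}

We now fix $p(u,v)$ and leave the exposure and outcome mechanisms unrestricted. We make two regularity assumptions.
\begin{enumerate}
\item[(A1)] Each level is best predicted by its own label: $T_{uu}>T_{vu}$ for all $v\neq u$.
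\item[(A2)] $T$ is irreducible: there is no nonempty proper set $C$ of levels such that $V\in C$ implies $U\in C$ almost surely.
\end{enumerate}
Assumption (A1) holds if Equation \ref{eq:eps} does with $\epsilon<1/2$, and (A2) holds if all $p(u,v)$ are positive.

We say that $T$ is \emph{hit-or-miss} if there are $\rho>0$ and $\mu_1,\ldots,\mu_k>0$ with
\[
T_{uu}=\rho+\mu_u\quad\text{and}\quad T_{vu}=\mu_u\ \text{ for } v\neq u.
\]
That is, $U$ copies $V$ with probability $\rho$, and otherwise it is drawn from a distribution that does not depend on $V$. We say that $T$ is \emph{cyclic} if the levels can be arranged in a circle, with $v^+$ following $v$, so that the rows of $T$ satisfy
\[
T_{v\cdot}=s_v\one_v^\top+(1-s_v)T_{v^+\cdot}\quad\text{for some } s_v\in(0,1).
\]
That is, $U$ is found by walking round the circle from $V$ and stopping at each visited level $v$ with probability $s_v$.

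\begin{theorem}\label{th:class}
Let $k\geq2$, and fix a distribution $p(u,v)$ satisfying (A1) and (A2).
\begin{enumerate}
\item[(i)] If $T$ is hit-or-miss or cyclic, then the four proxy bounds hold in every model with this $p(u,v)$.
\item[(ii)] Otherwise, for each of the four bounds, the supremum of the violation over the models that have this $p(u,v)$ and meet the condition of the bound is at least $\min_u p(u)$.
\end{enumerate}
\end{theorem}

Each family has $k$ parameters, whereas a general $T$ has $k(k-1)$. For $k=2$, every matrix satisfying (A1) and (A2) is hit-or-miss, which explains why the proxy needs no special structure in \cite{Pena2023}. For $k\geq3$, the two families have measure zero, and the worst-case violation jumps as soon as $T$ leaves them. We prove (i) here and (ii) in Appendix \ref{app:B}.

We need an identity. Suppose that $T$ is invertible and let $B=T^{-1}$. Then $B\one=\one$, $e=B\eta$, $ea=B(\eta\alpha)$ and $p(v)=\sum_up(u)B_{uv}$. The last equality gives $d(e,a)=\sum_up(u)[a_u-(B\alpha)_u]$. Because the rows of $B$ sum to one,
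\begin{align*}
e_u[a_u-(B\alpha)_u]&=(B(\eta\alpha))_u-(B\eta)_u(B\alpha)_u\\
&=\sum_{v<w}B_{uv}B_{uw}(\alpha_v-\alpha_w)(\eta_v-\eta_w).
\end{align*}
Therefore,
\begin{equation}\label{eq:identity}
d(e,a)=\sum_{v<w}H_{vw}(e)(\alpha_v-\alpha_w)(\eta_v-\eta_w),\quad
H_{vw}(e)=\sum_u\frac{p(u)}{e_u}B_{uv}B_{uw}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:class}(i)]
It suffices to show that $d(e,a)\leq0$ for every admissible pair. If $T$ is cyclic, then it is invertible, and the only nonzero entries in row $u$ of $B$ are $B_{uu}=1/s_u$ and $B_{uu^+}=-(1-s_u)/s_u$. Hence $H_{vw}(e)\leq0$ for all $v\neq w$, and Equation \ref{eq:identity} gives the result.

If $T$ is hit-or-miss, then $B=(I-\one\mu^\top)/\rho$ has negative off-diagonal entries. Also, $\eta=\rho e+(\mu^\top e)\one$ is ordered like $e$. We show that $\alpha-Ta\geq0$. For fixed $e$, the formula $a=B(\eta\alpha)/e$ makes $\alpha-Ta$ a linear function of $\alpha$ that vanishes on constants. Now, $\alpha$ is a constant plus a nonnegative combination of the indicators of its nonempty proper superlevel sets $A$. By admissibility, each of them satisfies $\min_Ae\geq\max_{A^c}e$. So it suffices to treat $\alpha=\one_A$ for such a set, allowing $a$ to leave $[0,1]^k$.

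In this case, $a=B(\eta\one_A)/e$ is nonpositive outside $A$, and $\one-a=B(\eta\one_{A^c})/e$ is nonpositive on $A$. With $t=\min_Ae>0$, it follows that $(e-t)a\geq(e-t)_+$. Since $T(ea)=\eta\one_A$, we obtain
\[
t(\one_A-Ta)=T\big((e-t)a\big)-(\eta-t)\one_A\geq T\big((e-t)_+\big)-(\eta-t)_+\geq0,
\]
where the last step is Jensen's inequality.
\end{proof}

\subsection{Weak Confounding}

The models behind Theorem \ref{th:class}(ii) have very unequal exposure probabilities. More proxies work when these probabilities are nearly equal, and they can be recognized without ever measuring $U$. Let
\[
R_{vw}=\sum_up(u)\,p(V=v|u)\,p(V=w|u).
\]
This is the joint distribution of two conditionally independent readings of the proxy, as produced by a test--retest study.

\begin{theorem}\label{th:weak}
Fix a distribution $p(u,v)$ with $T$ invertible, and consider the models with this $p(u,v)$.
\begin{enumerate}
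\item[(i)] If all off-diagonal entries of $R^{-1}$ are negative, then there is a $\Gamma>1$ such that each proxy bound holds whenever Equation \ref{eq:Gamma} does.
\item[(ii)] If some off-diagonal entry of $R^{-1}$ is positive then, for every $\Gamma>1$, each proxy bound fails in a model that meets its condition and Equation \ref{eq:Gamma}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P_U$ and $P_V$ be the diagonal matrices of the marginals of $U$ and $V$. Then $R=P_VTP_U^{-1}T^\top P_V$, so $P_VR^{-1}P_V=B^\top P_UB$. Thus $H_{vw}(\one)$ has the sign of $(R^{-1})_{vw}$.

In case (i), continuity gives a $\Gamma>1$ such that $H_{vw}(e)<0$ for all $v\neq w$ and $e\in[1,\Gamma]^k$. Then $d(e,a)\leq0$ for admissible pairs, by Equation \ref{eq:identity}.

In case (ii), let $H_{vw}(\one)>0$ with $v\neq w$. Put $\eta=\one-\delta\one_w$ and $\alpha=\one/2+\delta\one_v$. As $\delta\downarrow0$, we have $e=B\eta\to\one$ and $a=B(\eta\alpha)/e\to\one/2$. So for small $\delta$ the pair is admissible, $\max e\leq\Gamma\min e$, and $d(e,a)=\delta^2H_{vw}(e)>0$. Apply Lemma \ref{lem:transfer}.
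\end{proof}

\subsection{Ordinal Proxies}

For ordinal variables, one may hope to save the bounds by requiring monotonicity in the natural order of the levels. This fails for every proxy with a strictly monotone likelihood ratio.

\begin{proposition}\label{prop:ordinal}
Let $k\geq3$. Fix a positive $p(u,v)$ such that $T_{vu}/T_{vk}$ is strictly decreasing in $v$ for every $u<k$. Over the models with this $p(u,v)$ in which $p(x|v)$ and $p(y|x,v)$ are strictly increasing in $v$, the supremum of the violation of Equation \ref{eq:B1} is at least $p(1<U<k)$.
\end{proposition}

\begin{proof}
Note that $T_{vk}=1/\sum_u(T_{vu}/T_{vk})$ is strictly increasing in $v$. Fix $c\in(0,1)$, and let $e=(\delta,\delta^2,\ldots,\delta^2,1)$ and $a=(0,1,\ldots,1,c)$. As $\delta\downarrow0$,
\[
\eta_v=T_{vk}+O(\delta)\quad\text{and}\quad\alpha_v=c-c\delta\,T_{v1}/T_{vk}+O(\delta^2).
\]
Both are strictly increasing for small $\delta$, and $d(e,a)\to p(1<U<k)-c\,p(U<k)$. Use the first model in the proof of Lemma \ref{lem:transfer}, and let $c\to0$.
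\end{proof}

\subsection{Example}

Suppose that $U$ is a sensitive attribute with $k\geq3$ levels, collected by randomized response. With probability $\rho\in(0,1)$ the true level is recorded. Otherwise, a decoy is drawn from a positive distribution $\nu$. Then
\[
T=P_V^{-1}\big(\rho I+(1-\rho)\nu\one^\top\big)P_U.
\]
This matrix is positive, and $T_{uu}>p(U=u)>T_{vu}$ for $v\neq u$, so (A1) and (A2) hold. It is not cyclic, because all off-diagonal entries of its inverse are nonzero. It is hit-or-miss exactly when $\nu_v/p(v)$ is constant, i.e. when $\nu$ is the distribution of $U$. By Theorem \ref{th:class}, the proxy bounds hold for all exposure and outcome mechanisms if and only if the decoys are distributed like the attribute itself. The value of $\rho$ plays no role in this.

For a numerical instance, take three equally likely levels, uniform decoys and $\rho=0.4$. Let $p(x|u)=(0.2,0.3,0.9)$, $p(y|x,u)=(0.1,0.9,0.85)$ and $p(y|x',u)=0$. The analyst observes $p(x|v)=(0.36,0.4,0.64)$ and $p(y|x,v)\approx(0.608,0.798,0.808)$, so $x$ is concordant. She correctly concludes that $\pb\leq S_x\approx0.74$, whereas $p(x,y)+p(x',y')=0.885$. The true value is about $0.62$. Note that $p(y|x,u)$ is not monotone in $p(x|u)$. So Theorem \ref{th:class}(i) cannot be obtained as in the binary case, by transferring the monotonicity from $V$ to $U$.

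\section{Discussion}\label{sec:discussion}

We have given two limits on extending the proxy bounds of \cite{Pena2023} to $k\geq3$ levels. For an arbitrary proxy, the smallest valid additive correction in terms of $\epsilon$ and $\Gamma$ is $\Delta(\epsilon,\Gamma)$. Under (A1) and (A2), the uncorrected bounds are always valid only for hit-or-miss and cyclic proxies. Nothing here contradicts \cite{Pena2023}, which assumes $k=2$.

The binary sign rule behind the bounds combines \cite{OV2012} with the result in \cite{Pena2020} that monotonicity in a binary proxy is equivalent to monotonicity in the confounder. It has long been known that adjusting for a misclassified confounder with more levels can misbehave \cite{Brenner}. Sufficient conditions for the sign of the bias or for its attenuation are given in \cite{VanderWeele,OV2013,PenaEtAl,ZhangLee}, and they concern how the exposure and the outcome depend on the unobserved $U$. The closest of these works is that of Zhang and Lee \cite{ZhangLee}. They show that, under a monotone likelihood ratio, monotonicity in $U$ yields the sign of the bias and has monotonicity in $V$ as a testable implication. We start from the testable implication instead. Proposition \ref{prop:ordinal} shows that it does not determine the sign in their setting, and Theorem \ref{th:exact} shows how much it still guarantees. We are not aware of an earlier exact worst case or classification of this kind.

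If $T$ is known and invertible, then $p(y_x)$ is identified by the matrix inversion that underlies Equation \ref{eq:identity} \cite{KurokiPearl}. It is also identified from two suitable proxies observed together with $X$ and $Y$ \cite{KurokiPearl,Miao}. With one proxy, \cite{Zhang} computes bounds numerically from partial knowledge of the misclassification probabilities, and \cite{Ghassami} derives bounds under assumptions from proximal inference. Theorem \ref{th:class}(i) only requires knowing the family to which $T$ belongs. Some of our ingredients are classical. The constant $(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$ is the one in Hopf's oscillation inequality \cite{Hopf}, and the series in Appendix \ref{app:B} is standard for M-matrices \cite{BermanPlemmons}. The name hit-or-miss is adapted from record linkage \cite{CopasHilton}.

Our results are about population distributions, and they take $U$ and $V$ to have the same levels. The correction is optimal in the worst case, so a particular observed distribution may allow a smaller one. We have not classified the proxies that violate (A1) or (A2), and Theorem \ref{th:weak} does not decide the case in which the largest off-diagonal entry of $R^{-1}$ is zero.

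\appendix

\section{Derivation of the Upper Estimate in Theorem \ref{th:exact}}\label{app:A}

Let $(e,a)$ be admissible, and rescale $e$ so that $1\leq e_u\leq\Gamma$. Fix a level $v$ and let $D=(Ta)_v-\alpha_v$. We prove that $D\leq\Delta(\epsilon,\Gamma)$. Averaging over $v$ then gives $d(e,a)\leq\Delta(\epsilon,\Gamma)$. If $\Gamma=1$ or $\epsilon=0$ then $D=0$, so assume that $g=\Gamma-1>0$ and $\epsilon>0$.

Since $\sum_uT_{vu}(e_u-\eta_v)=0$ and $\sum_uT_{vu}e_u(a_u-\alpha_v)=0$, we have three expressions for $D$:
\begin{align}
D&=\frac1{\eta_v}\sum_uT_{vu}\,a_u(\eta_v-e_u)\label{eq:D1}\\
&=\frac1{\eta_v}\sum_uT_{vu}\,(1-a_u)(e_u-\eta_v)\label{eq:D2}\\
&=\sum_{u\neq v}T_{vu}\,\phi_u,\quad\text{where }\phi_u=(a_u-\alpha_v)\Big(1-\frac{e_u}{e_v}\Big).\label{eq:D3}
\end{align}
Write $\eta_v=1+\theta g$ with $\theta\in[0,1]$. A convex function on $[1,\Gamma]$ lies below its chord, so
\begin{equation}\label{eq:chord}
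(\eta_v-e_u)_+\leq\theta(\Gamma-e_u)\quad\text{and}\quad(e_u-\eta_v)_+\leq(1-\theta)(e_u-1).
\end{equation}
Equations \ref{eq:D1} and \ref{eq:chord} give
\[
D\leq F(\theta),\quad\text{where }F(\theta)=\frac{g\theta(1-\theta)}{1+g\theta}.
\]
The derivative $F'(\theta)$ has the sign of $(1-\theta)^2-\Gamma\theta^2$. So $F$ increases on $[0,\epsilon_0]$, decreases on $[\epsilon_0,1]$, and has maximum $(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$. This settles the case $\epsilon\geq\epsilon_0$. So far we have used neither admissibility nor Equation \ref{eq:eps}. The same argument, with the distribution of $U$ in place of row $v$ of $T$, bounds the error of the crude estimate.

From now on, $\epsilon<\epsilon_0<1/2$, and the goal is $D\leq\epsilon^2g$. By Equation \ref{eq:eps}, row $u$ of $T$ is a mixture of the point mass at $u$, with weight $1-\epsilon$, and another distribution. Hence
\begin{equation}\label{eq:eta}
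(1-\epsilon)e_u+\epsilon\leq\eta_u\leq(1-\epsilon)e_u+\epsilon\Gamma.
\end{equation}
For the same reason, $\alpha_u=(1-\lambda_u)a_u+\lambda_ub_u$ for some $b_u\in[0,1]$, where
\[
\lambda_u=1-\frac{(1-\epsilon)e_u}{\eta_u}\leq\frac{\epsilon\Gamma}{(1-\epsilon)e_u+\epsilon\Gamma}.
\]
Let $K=(1+\epsilon g)/(1-\epsilon)$, and note that $KF(\epsilon)=\epsilon g$. The last display gives $\lambda_u\leq\epsilon\Gamma/e_u$ and $1-\lambda_u\geq1/K$. Therefore,
\begin{equation}\label{eq:alpha}
|a_u-\alpha_u|\leq\frac{\epsilon\Gamma}{e_u},\qquad a_u\leq K\alpha_u,\qquad1-a_u\leq K(1-\alpha_u).
\end{equation}
Call a level $u$ \emph{high} if $\alpha_u\geq\alpha_v$ and $\eta_u\geq\eta_v$, and \emph{low} if $\alpha_u\leq\alpha_v$ and $\eta_u\leq\eta_v$. By admissibility, every level is high or low. We distinguish three cases.

\medskip
\noindent\emph{Case 1: $\alpha_v<\epsilon$ and $e_v>\eta_v$.} We use Equation \ref{eq:D1}, whose term $u=v$ is nonpositive. If $u$ is high, Equation \ref{eq:eta} gives
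\[
a_u(\eta_v-e_u)\leq(\eta_u-e_u)_+\leq\epsilon(\Gamma-e_u).
\]
If $u$ is low, then $a_u\leq K\epsilon$ by Equation \ref{eq:alpha}, so $a_u(\eta_v-e_u)\leq K\epsilon\theta(\Gamma-e_u)$ by Equation \ref{eq:chord}. Moreover, $\sum_{u\neq v}T_{vu}(\Gamma-e_u)$ is at most $\epsilon g$, and also at most $\Gamma-\eta_v=(1-\theta)g$. Thus
\[
D\leq\epsilon\max\{1,K\theta\}\,\frac{g\min\{\epsilon,1-\theta\}}{1+g\theta}\leq\max\{\epsilon^2g,\ \epsilon KG_1(\theta)\},
\]
where $G_1(\theta)=g\theta\min\{\epsilon,1-\theta\}/(1+g\theta)$. This function increases on $[0,1-\epsilon]$. On $[1-\epsilon,1]$ it equals $F$ and decreases. So $G_1(\theta)\leq F(1-\epsilon)\leq F(\epsilon)$, and $D\leq\epsilon^2g$.

\medskip
\noindent\emph{Case 2: $\alpha_v>1-\epsilon$ and $e_v<\eta_v$.} We use Equation \ref{eq:D2}, whose term $u=v$ is nonpositive. If $u$ is low, Equation \ref{eq:eta} gives
\[
(1-a_u)(e_u-\eta_v)\leq(e_u-\eta_u)_+\leq\epsilon(e_u-1).
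\]
If $u$ is high, then $1-a_u\leq K\epsilon$, so $(1-a_u)(e_u-\eta_v)\leq K\epsilon(1-\theta)(e_u-1)$. Moreover, $\sum_{u\neq v}T_{vu}(e_u-1)\leq g\min\{\epsilon,\theta\}$. As before,
\[
D\leq\max\{\epsilon^2g,\ \epsilon KG_2(\theta)\},
\]
where $G_2(\theta)=g(1-\theta)\min\{\epsilon,\theta\}/(1+g\theta)$. On $[0,\epsilon]$ this function equals $F$ and increases, because $\epsilon<\epsilon_0$. On $[\epsilon,1]$ it decreases. So $G_2(\theta)\leq F(\epsilon)$, and $D\leq\epsilon^2g$.

\medskip
\noindent\emph{Case 3: neither of the above.} We use Equation \ref{eq:D3}. Since $\sum_{u\neq v}T_{vu}\leq\epsilon$, it suffices to show that $\phi_u\leq\epsilon g$ for all $u$. There are two ways for $\phi_u$ to be positive.

First, suppose that $a_u>\alpha_v$ and $e_u<e_v$.
\begin{itemize}
\item If $u$ is low, then $a_u-\alpha_v\leq a_u-\alpha_u\leq\epsilon\Gamma/e_u$. Hence $\phi_u\leq(\epsilon\Gamma/e_u)(1-e_u/\Gamma)\leq\epsilon g$.
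\item If $u$ is high and $e_v\leq\eta_v$, then $\phi_u\leq e_v-e_u\leq\eta_u-e_u\leq\epsilon g$.
\item If $u$ is high and $e_v>\eta_v$, then $\alpha_v\geq\epsilon$ because we are not in Case 1. Hence $\phi_u\leq(1-\epsilon)(e_v-e_u)$. This is at most $\epsilon g$, by Equation \ref{eq:eta} and $\eta_v\leq\eta_u$.
\end{itemize}

Second, suppose that $a_u<\alpha_v$ and $e_u>e_v$.
\begin{itemize}
\item If $u$ is high, then $\alpha_v-a_u\leq\alpha_u-a_u\leq\epsilon\Gamma/e_u$. Hence $\phi_u\leq(\epsilon\Gamma/e_u)(e_u-1)\leq\epsilon g$.
\item If $u$ is low and $e_v\geq\eta_v$, then $\phi_u\leq e_u-e_v\leq e_u-\eta_u\leq\epsilon g$.
\item If $u$ is low and $e_v<\eta_v$, then $\alpha_v\leq1-\epsilon$ because we are not in Case 2. Hence $\phi_u\leq(1-\epsilon)(e_u-e_v)$. This is at most $\epsilon g$, by Equation \ref{eq:eta} and $\eta_u\leq\eta_v$.
\end{itemize}
This completes the proof. \qed

\section{Derivation of Theorem \ref{th:class}(ii)}\label{app:B}

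Assume that the supremum of $d(e,a)$ over the admissible pairs is smaller than $\min_up(u)$. By Lemma \ref{lem:transfer}, it suffices to deduce that $T$ is hit-or-miss or cyclic.

\medskip
\noindent\emph{Step 1: $T$ is invertible.} Otherwise, there are a vector $h$ and a level $u$ with $Th=0$ and $h_u>0$. Let $e_u=\delta^2$ and $e_i=\delta$ for $i\neq u$. For a fixed $c\in(0,1)$, let
\begin{equation}\label{eq:blowup}
a=c\one+(1-c)\,\frac{e_u}{h_u}\,\frac he.
\end{equation}
Then $a_u=1$, and $a_i\to c$ for $i\neq u$ as $\delta\downarrow0$. Also, $\alpha=c\one$. So the pair is admissible for small $\delta$, and $d(e,a)\to(1-c)p(u)$. For small $c$, this contradicts our assumption. Let $B=T^{-1}$.

\medskip
\noindent\emph{Step 2: an inequality for $B$.} Let $u\neq j$, let $t$ differ from all entries of column $j$ of $T$, and let $A=\{w:T_{wj}>t\}$. We claim that
\begin{equation}\label{eq:key}
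\sum_{w\in A}B_{uw}T_{wj}\leq0.
\end{equation}
Suppose not. Let $e_j=1$, $e_u=\delta^2$, and $e_i=\delta$ for the remaining levels. As $\delta\downarrow0$, the vector $\eta=Te$ tends to column $j$ of $T$, so $A=\{w:\eta_w>t\}$ for small $\delta$. The vector $h=B(\eta\one_A)$ converges, and $h_u$ has a positive limit. Define $a$ by Equation \ref{eq:blowup}. Again $a_u=1$ and $a_i\to c$ for $i\neq u$. This time,
\[
\alpha=c\one+(1-c)\frac{e_u}{h_u}\one_A.
\]
So the pair is admissible for small $\delta$, and $\alpha\to c\one$. Thus $d(e,a)\to(1-c)p(u)$, which gives the same contradiction.

\medskip
\noindent\emph{Step 3: the graph of $B$.} By (A1), we can choose $t$ so that $A=\{j\}$. Then Equation \ref{eq:key} gives $B_{uj}\leq0$ for all $u\neq j$. Draw an edge $u\to v$ whenever $u\neq v$ and $B_{uv}<0$. Since $B\one=\one$, for large $s$ we can write $B=sI-N$, where $N$ is nonnegative and has row sums $s-1$. Then
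\[
T=\sum_{n\geq0}s^{-n-1}N^n.
\]
So, for $u\neq v$, we have $T_{uv}>0$ if and only if there is a directed path from $u$ to $v$. By (A2), the set of levels reachable from any level is the whole set. Hence the graph is strongly connected and $T$ is positive.

\medskip
\noindent\emph{Step 4: columns of $T$ do not decrease along edges.} We claim that
\begin{equation}\label{eq:edge}
T_{uj}\leq T_{vj}\quad\text{whenever $u\to v$ and $j\neq u$.}
\end{equation}
Otherwise, choose $t$ in Step 2 between $T_{vj}$ and $T_{uj}$, so that $u\in A$ and $v\notin A$. Since $(BT)_{uj}=0$,
\[
\sum_{w\in A}B_{uw}T_{wj}=-\sum_{w\notin A}B_{uw}T_{wj}\geq-B_{uv}T_{vj}>0,
\]
which contradicts Equation \ref{eq:key}.

\medskip
\noindent\emph{Step 5: the vertices of a cycle have the same out-neighbors outside it.} Let $C$ be the vertex set of a simple directed cycle. By Equation \ref{eq:edge}, every column $j\notin C$ of $T$ is constant on $C$. Let $Z$ be the space of row vectors that are supported on $C$ and sum to zero. It follows that $ZT\subseteq Z$. As $T$ is invertible, $ZT=Z$ and thus $ZB=Z$. Applying this to $(\one_u-\one_v)^\top$ shows that $B_{uj}=B_{vj}$ for all $u,v\in C$ and $j\notin C$.

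\medskip
\noindent\emph{Step 6: if a cycle $C$ misses some level, then some $j\notin C$ is joined to every vertex of $C$ in both directions.} By strong connectivity, an edge leads from $C$ to some $j\notin C$. By Step 5, every vertex of $C$ has an edge to $j$. Take a shortest path from $j$ to $C$, and let $u$ be its end. Together with $u\to j$, it forms a cycle that meets $C$ only at $u$. The successor $u^+$ of $u$ on $C$ lies outside this cycle, so Step 5 gives $j\to u^+$. Now $j$ and $u^+$ form a cycle of length two, so Step 5 gives an edge from $j$ to the successor of $u^+$. Continuing round $C$ proves the claim.

\medskip
\noindent\emph{Step 7: conclusion.} Take a shortest cycle in the graph. If it visits every level, then the graph has no other edge, since any other edge would create a shorter cycle. So the only negative entry in row $u$ of $B$ is $B_{uu^+}$, and $B_{uu}=1-B_{uu^+}>1$. The equation $BT=I$ then says that $T$ is cyclic, with $s_u=1/B_{uu}$.

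Otherwise, Step 6 provides two levels that are joined in both directions. Extend them to a maximal set in which every two levels are joined in both directions. This set is the vertex set of a cycle so, by Step 6 and maximality, it contains every level. Equation \ref{eq:edge} now gives $T_{uj}=T_{vj}$ whenever $u,v\neq j$. Call this common value $\mu_j$, which is positive. The rows of $T$ sum to one, so $T_{jj}=\rho+\mu_j$ with $\rho=1-\sum_i\mu_i$. Finally, $\rho>0$ by (A1). Hence $T$ is hit-or-miss. \qed

\end{document}
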